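# Exact Deterministic and Quantum Query Exponents for Spectral Proximities on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating one entry of $f(P)D^{-1}$ to additive error $\epsilon$, where $P$ and $D$ are the random-walk and degree matrices of an unweighted undirected graph. Truncated effective resistance, PageRank and spectral graph filters are built from such entries. For every fixed smooth non-affine $f$ that is analytic at $\pm1$, we determine the deterministic and quantum worst-case query exponents. They are $1/\sigma$ and $1/(1+\sigma)$, where $\sigma\in[0,1]$ indexes the largest region, in an explicit family arising from $\ell^p$ spectra, to which $f$ extends holomorphically. The randomized exponent is $2/(1+2\sigma)$ when $\sigma\ge1/\sqrt2$, and we determine it within a factor $1.23$ otherwise.

We also determine the worst-case query complexity of $L$-truncated effective resistance, up to an arbitrarily small power. It is $L/\epsilon$ for deterministic, $L/\epsilon^{2/3}$ for randomized, and $L^{3/4}/\epsilon^{1/2}$ for quantum algorithms. The main tool is a bidirectional push method that works at complex parameters inside the unit disc, where the random-walk series diverges.

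## 1 Introduction

Many node proximities are weighted sums of random-walk probabilities. For a graph with adjacency matrix $A$, let $P=D^{-1}A$. For a function $f$ on $[-1,1]$, define
$$K_f(s,t)=\big(f(P)D^{-1}\big)_{st}.$$
The choice $f(x)=x^\ell$ gives the degree-normalized transition probability $p^{(\ell)}(s,t)/d(t)$. The choice $f(x)=\sum_{\ell=0}^Lx^\ell$ gives the $L$-truncated effective resistance (ER)
$$R_L(s,t)=K_f(s,s)-2K_f(s,t)+K_f(t,t).$$

The BiSPER algorithm of Cui, Wang and Wei [1] pushes from both endpoints and then samples walks. It estimates $R_L(s,t)$ in time $\tilde O(L^{7/3}/\epsilon^{2/3})$. For the untruncated resistance $R(s,t)$ on graphs with spectral gap $\gamma$, Cui, Wei and Yang [2] proved that the worst-case randomized query complexity is $\tilde\Theta(\gamma^{-1}\epsilon^{-2/3})$.

**Our Motivations.** These methods move probability mass, so they need a power series for $f$ with summable coefficients. Even the band-pass filter $1/(x^2+\eta^2)$ with $\eta<1$ has no such series. We ask how far the bidirectional method extends, what replaces the exponent $2/3$, and whether any other method does better.

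### 1.1 Our Contributions

For $0<\sigma\le1$ and $u>0$, define
$$E_{\sigma,u}=\Big\{\frac{\cosh w}{\cosh u}:\ |\mathrm{Re}\,w|<\sigma u\Big\},\qquad \Omega_\sigma=\bigcup_{u>0}E_{\sigma,u}.$$
Each $E_{\sigma,u}$ is an open ellipse with foci $\pm1/\cosh u$. The regions $\Omega_\sigma$ grow from the interval $(-1,1)$ to the unit disc $\Omega_1$. Let $\sigma(f)$ be the supremum of the $\sigma\in(0,1]$ for which $f$ extends holomorphically from $(-1,1)$ to $\Omega_\sigma$. Set $\sigma(f)=0$ if there is no such $\sigma$.

The *query exponent* of $f$ is the infimum of the $\alpha$ for which $O(\epsilon^{-\alpha})$ queries suffice on all graphs. The query model is given in Section 2.

**Theorem 1.1.** *Let $f:[-1,1]\to\mathbb C$ be $C^\infty$, analytic at $\pm1$, and not affine. Write $\sigma=\sigma(f)$. The deterministic, quantum and randomized query exponents satisfy*
$$\alpha_{\rm det}=\frac1\sigma,\qquad \alpha_{\rm q}=\frac1{1+\sigma},$$
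$$\frac1{\sigma+\min\{\sigma,\frac12\}}\le\alpha_{\rm rand}\le\frac1{\sigma+\min\{\frac2\pi\arcsin\sigma,\frac12\}},$$
*where $1/0=\infty$. The lower bounds hold for every continuous non-affine $f$.*

The randomized bounds coincide for $\sigma\ge1/\sqrt2$, and the exponent $2/3$ of BiSPER is the case $\sigma=1$. For $0<\sigma<1/\sqrt2$, they differ by a factor of at most $2/(1+2/\pi)<1.23$.

For a rational filter, the exponents can be read off its poles. For $f(x)=1/(x^2+\eta^2)$ with $\eta<1$, the number $\sigma$ solves $\max_u\sinh(\sigma u)/\cosh u=\eta$. Hence $\eta\,\alpha_{\rm det}\to\max_u u/\cosh u=0.6627\ldots$ as $\eta\to0$.

Our upper bounds are uniform in $f$, so they also control the dependence on the walk length.

**Theorem 1.2.** *Let $L\ge2$, and let $\epsilon$ be below a small absolute constant. Put*
$$Q_{\rm det}=L/\epsilon,\qquad Q_{\rm rand}=L/\epsilon^{2/3},\qquad Q_{\rm q}=L^{3/4}/\epsilon^{1/2}.$$
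*In each model and for every fixed $c>0$, $O(Q^{1+c})$ queries suffice to estimate $R_L(s,t)$ within $\epsilon$ on every graph. In the worst case $\Omega(Q)$ queries are necessary, up to a factor $\mathrm{polylog}(L/\epsilon)$ in the quantum model.*

*For $R(s,t)$ on connected graphs with spectral gap at least a given small $\gamma$, the quantum query complexity lies between $\Omega(Q)$ and $O(Q^{1+c})$, where $Q=\gamma^{-3/4}\epsilon^{-1/2}$.*

Theorem 1.2 counts queries, not running time.

## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected, with no isolated nodes. Vectors are complex functions on the nodes. We use the bilinear form and norms
$$\langle\phi,\psi\rangle=\sum_vd(v)\phi(v)\psi(v),\qquad \|\phi\|_p^p=\sum_vd(v)|\phi(v)|^p.$$
The operator $P$ is symmetric for this form, and $\|f(P)\|_{2\to2}\le\max_{[-1,1]}|f|$. With $b_s=\mathbf 1_s/d(s)$, we have $\|b_s\|_p\le1$ and $K_f(s,t)=\langle b_s,f(P)b_t\rangle$. The volume of a set is the sum of its degrees.

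**Problem Definition.** A *port* $(v,i)$ is the $i$-th position in the adjacency list of $v$. A query returns the degree of a node, or the port at the other end of the edge at a given port.

- Classical algorithms may query $s$, $t$ and nodes returned earlier. Ours use only the returned node, not its position.
- Quantum algorithms may query all nodes in superposition.

**Definition 2.1.** Given $s$, $t$ (possibly equal) and $\epsilon$, the task is to output a number within $\epsilon$ of $K_f(s,t)$. Randomized and quantum algorithms must succeed with probability $2/3$.

We amplify success probabilities by medians without further comment.

### 2.1 Spectral Interpretation

The proofs for this section are in Appendix A.

**Lemma 2.2.** *Let $0<\sigma<\sigma'<1$.*

1. *$\Omega_\sigma$ is convex. Its outer unit normals at $1$ are the $e^{i\varphi}$ with $\cos\varphi\ge\sigma$.*
2. *If $z\notin\Omega_{\sigma'}$ and $|z|\le2$, then $\mathrm{dist}(z,\Omega_\sigma)\ge c|1-z^2|$, where $c=c(\sigma,\sigma')>0$.*
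3. *$\Omega_\sigma$ contains every $z$ with $|z|<1$ and $|\mathrm{Im}\,\mathrm{artanh}\,z|<\frac12\arcsin\sigma$.*

**Lemma 2.3.** *Let $0<\sigma<1$ and $p=2/(1+\sigma)$. On every graph, and for every $z\notin\overline{\Omega_\sigma}$,*
$$\|(z-P)^{-1}\|_{p\to p}\le1/\mathrm{dist}(z,\Omega_\sigma).$$

### 2.2 Key Techniques

We use the push operation of [5] with a complex parameter. As observed in [2], its query cost does not depend on the damping.

**Lemma 2.4 (Push).** *Let $|w|>1$ and $\theta>0$, and let $\phi$ be a given vector. A deterministic procedure $\mathrm{Push}(w,\phi,\theta)$ returns $y,r$ with*
$$\phi=(w-P)y+r,\qquad \|r\|_\infty\le\theta,\qquad \|r\|_1\le\|\phi\|_1.$$
*The volume of $\mathrm{supp}\,y$ and the number of queries are $O(\|\phi\|_1/\theta)$. The number of operations is at most $O(1/(1-|w|^{-1}))$ times this bound.*

## 3 Related Works

**Bidirectional methods.** Banerjee and Lofgren [6] combined push and sampling for multi-step probabilities, and [1, 3, 4] applied the combination to ER. The matching randomized bounds of [2] concern PageRank and untruncated ER. Our randomized lower bound for $R_L$ is a version of theirs. We know of no earlier query bound for $R_L$ on arbitrary graphs whose $\epsilon^{-2/3}$ term has almost linear dependence on $L$.

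**Matrix functions.** For general sparse Hermitian matrices, Montanaro and Shao [7] prove a classical lower bound exponential in the approximate degree of $f$. They also give an algorithm of cost $\tilde O(\epsilon^{-2})$ for fixed sparsity and $f$ analytic in a sufficiently large disc. Li, Liao and Yang [8] separate classical and quantum access for spectral density estimation. These results do not determine the exponent of a fixed $f$ on unweighted graphs. We borrow tridiagonal hard instances and parity paths from the line of work in [7], and the hiding of direction from glued trees [9].

**Quantum methods.** Apers, Roland and Zhang [10] estimate ER with quantum walks at a cost inversely proportional to the relative error. Our quantum algorithm applies amplitude estimation only to what remains after a classical phase, as is done in quantum integration [11].

**$\ell^p$ theory.** The ellipses $E_{\sigma,u}$ are classical as $\ell^p$ spectra of regular trees [12]. The corner angle $\arcsin\sigma$ is the sharp angle in the $L^p$ theory of symmetric Markov semigroups [13, 14], and Lemma 2.3 is a discrete form of that theory. Thresholding a contractive iteration is an idea from adaptive wavelet methods [15]. Our sampling phase uses multilevel Monte Carlo [16].

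## 4 Our Approach

Fix $0<\sigma<\sigma'<1$, and put
$$p=\frac2{1+\sigma},\qquad \omega=\min\Big\{\frac2\pi\arcsin\sigma,\frac12\Big\},\qquad \delta(z)=\mathrm{dist}(z,\Omega_\sigma).$$
Constants may depend on $\sigma$ and $\sigma'$. Call $z$ *admissible* if $|z|\le3$, $\delta(z)>0$ and $\delta(z)\ge c_0|1-z^2|$, for a sufficiently small constant $c_0$.

### 4.1 High Level Idea

We first reduce $f$ to a few resolvents.

**Lemma 4.1.** *Let $0<\rho\le1$ and $0<\tau\le1/2$. Suppose $f$ is holomorphic with $|f|\le1$ on a neighborhood of $(1+\rho)\overline{\Omega_{\sigma'}}$. There are $O(\log(2/\rho)\log(1/\tau))$ admissible points $z_k$ with $\delta(z_k)=\Omega(\rho)$, and coefficients $c_k=O(\delta(z_k))$, such that on $[-1,1]$*
$$\Big|f(x)-\sum_k\frac{c_k}{z_k-x}\Big|=O(\tau\log(2/\rho)).$$

If $b_v=(z-P)x_v+r_v$ for $v=s,t$, then symmetry gives
$$\langle b_s,(z-P)^{-1}b_t\rangle=x_t(s)+\langle x_s,r_t\rangle+\langle r_s,(z-P)^{-1}r_t\rangle.\tag{1}$$
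It therefore suffices to make both residues small in $\ell^2$ and then estimate the last term.

### 4.2 Push Phase

For $|z|<1$, ordinary push can increase the residual mass. We instead push at a shifted point $w$ outside the unit disc and treat the discrepancy as a new source. Mass may still grow, but the $\ell^p$ norm contracts.

Let $\nu$ be the unit vector pointing to $z$ from its nearest point in $\overline{\Omega_\sigma}$. Set $w=z+C\delta(z)\nu$ for a large constant $C$, and let $\kappa$ be a small constant.

> **Algorithm 1: Shifted-Push$(s,z,N)$**
> 1. Set $\theta\leftarrow N^{-1/p}$, $\phi\leftarrow b_s$, $x\leftarrow0$, $r\leftarrow0$.
> 2. While $\phi\ne0$:
>    - $\phi^+\leftarrow\phi\cdot\mathbf 1[\,|\phi|>\theta\,]$;
>    - $(y,r')\leftarrow\mathrm{Push}(w,\phi^+,\kappa\theta)$;
>    - $x\leftarrow x+y$, $\ r\leftarrow r+(\phi-\phi^+)+r'$, $\ \phi\leftarrow(w-z)y$.
> 3. Return $x,r$.

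**Lemma 4.2.** *For admissible $z$ and $N\ge2$, Algorithm 1 makes $O(N)$ queries and $O(N/\delta(z))$ operations. It returns $x,r$ with $b_s=(z-P)x+r$ and*
$$\|r\|_2^2=O(N^{-\sigma}),\qquad \|r\|_\infty=O(\theta\log N),\qquad \|r\|_1=O(\theta N).$$

### 4.3 Estimation Phase

**Lemma 4.3.** *Let $r_s,r_t$ come from Algorithm 1, let $\delta=\delta(z)$, and let $M\ge2$. The last term of (1):*

1. *has modulus $O(N^{-\sigma}/\delta)$;*
2. *can be estimated within $\tilde O(N^{-\sigma}M^{-\omega}/\delta)$ with $\tilde O(M/\delta)$ randomized queries;*
3. *can be estimated within $O(N^{-\sigma}M^{-1}/\delta)$ with $\tilde O(M/\sqrt\delta)$ quantum queries.*

*Here $\tilde O$ hides powers of $\log(NM/\delta)$.*

### 4.4 Theoretical Analysis

**Theorem 4.4.** *Let $f$ and $\rho$ be as in Lemma 4.1, and let $N\ge2$. Up to powers of $\log(N/\rho)$, $N$ queries suffice to estimate $K_f(s,t)$ with error*

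- *$N^{-\sigma}$, for a deterministic algorithm;*
- *$N^{-\sigma}(\rho N)^{-\omega}$, for a randomized algorithm;*
- *$N^{-\sigma}(\sqrt\rho\,N)^{-1}$, for a quantum algorithm.*

For fixed $f$, the two classical algorithms also use only $\tilde O(N)$ arithmetic operations, given polylogarithmically many constants that depend on $f$ and $N$. The proofs are in Appendix B.

### 4.5 Lower Bounds

**Theorem 4.5.** *For continuous non-affine $f$,*
$$\alpha_{\rm det}\ge\frac1{\sigma(f)},\qquad \alpha_{\rm rand}\ge\max\Big\{\frac1{\sigma(f)+1/2},\frac1{2\sigma(f)}\Big\},\qquad \alpha_{\rm q}\ge\frac1{\sigma(f)+1}.$$

The proof, in Appendix C, uses graphs whose volume grows by a factor $e^{2u}$ per layer. A hidden change $n$ layers from the source alters $K_f$ by approximately a Chebyshev coefficient of $f$ of order $2n$. If an algorithm succeeds without detecting the change, these coefficients must decay geometrically. This forces $f$ to extend to the ellipse $E_{\sigma,u}$, for every $u$.

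## 5 Conclusion

For the functions in Theorem 1.1, the single number $\sigma(f)$ determines the deterministic and quantum exponents, and bidirectional push attains them. We have not determined the randomized exponent for $0<\sigma(f)<1/\sqrt2$. Matching bounds for functions singular at $\pm1$ also remain open, as do running times that match Theorem 1.2.

## Appendix A: Proofs for Section 2

**Proof of Lemma 2.2.** (1) Let $S$ be the union of the closed ellipses for $u\ge0$, where $u=0$ gives $[-1,1]$. The ellipses shrink to $0$ as $u\to\infty$, so $S$ is compact. The support function of an ellipse in direction $e^{i\varphi}$ satisfies
$$h_u(\varphi)^2=\frac{\cos^2\varphi+\sinh^2\sigma u}{\cosh^2u}=\frac{\cos2\varphi+\cosh2\sigma u}{1+\cosh2u}.$$
The last numerator is strictly concave as a function of $\cosh2u$, so the maximizing $u$ is unique. Hence every supporting line of $S$ meets $S$ in exactly one point, and $S$ contains the boundary of its convex hull. Since $S$ is star-shaped, it is convex. Also $tS\subset\Omega_\sigma$ for $0<t<1$, so $\Omega_\sigma$ is the interior of $S$.

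The direction $e^{i\varphi}$ is normal at $1$ exactly when $\sinh\sigma u\le\cos\varphi\,\sinh u$ for all $u$. This is equivalent to $\cos\varphi\ge\sigma$.

(2) We have $S\setminus\{\pm1\}\subset\Omega_{\sigma'}$, so compactness gives the claim away from $\pm1$. Near $1$, part (1) places $\Omega_\sigma$ inside a sector of half-angle $\arcsin\sigma$. It also shows that $\Omega_{\sigma'}$ contains the tip of a strictly wider sector. The claim follows there, and at $-1$ by symmetry.

(3) Put $c=\sqrt{1-\sigma^2}$. The set in question is a convex lens with corners $\pm1$. Its upper arc has center $-ic/\sigma$ and radius $1/\sigma$. By symmetry, it suffices to compare support functions for $0\le\varphi\le\pi/2$. They agree when $\cos\varphi\ge\sigma$.

Otherwise the lens has support function
$$h=(1-c\sin\varphi)/\sigma=\sigma(1-x),\qquad x=c(\sin\varphi-c)/\sigma^2\in(0,1/2],$$
and $h^2-\cos^2\varphi=\sigma^2x^2/c^2$. Choose $u$ with $\sinh^2u=x/c^2$. The product formula for $\sinh$ gives
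$$\sinh^2\sigma u\ge\sigma^2(1-c^2u^2/3)\sinh^2u\ge\sigma^2(1-x/3)\sinh^2u.$$
Thus $\sinh^2\sigma u-h^2\sinh^2u\ge\sigma^2x^2(5/3-x)/c^2\ge h^2-\cos^2\varphi$, which says that $h_u(\varphi)\ge h$. ∎

**Proof of Lemma 2.3.** Let $\|\phi\|_p=1$, and put $\phi^*=\bar\phi|\phi|^{p-2}$, with value $0$ at the zeros of $\phi$. An edge $vv'$ contributes $\phi(v)\phi^*(v')+\phi(v')\phi^*(v)$ to $\langle P\phi,\phi^*\rangle$. Give the edge the weight $|\phi(v)|^p+|\phi(v')|^p$. These weights sum to $1$.

Suppose $|\phi(v)/\phi(v')|^p=e^{2u}$ with $u\ge0$, and let $\vartheta$ be the phase difference. Then the contribution divided by the weight is $\cosh(\sigma u+i\vartheta)/\cosh u\in\overline{\Omega_\sigma}$. If either value vanishes, the contribution is $0$. By convexity, $\langle P\phi,\phi^*\rangle\in\overline{\Omega_\sigma}$. Hölder's inequality now gives
$$\|(z-P)\phi\|_p\ge|z-\langle P\phi,\phi^*\rangle|\ge\mathrm{dist}(z,\Omega_\sigma).\qquad∎$$

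**Proof of Lemma 2.4.** Start with $y=0$, $r=\phi$ and a majorant $\hat r=|\phi|$. While some $v$ has $\hat r(v)>\theta$, perform the simultaneous updates
$$y\leftarrow y+\tfrac{r(v)}{2w}\mathbf 1_v,\qquad r\leftarrow r-\tfrac{r(v)}{2w}(w-P)\mathbf 1_v,\qquad \hat r\leftarrow\hat r-\tfrac{\hat r(v)}{2|w|}(|w|-P)\mathbf 1_v.$$
These preserve $\phi=(w-P)y+r$ and $|r|\le\hat r$. Each update costs $O(d(v))$ operations and lowers $\|\hat r\|_1$ by at least $(1-|w|^{-1})\theta d(v)/2$.

A node that has been pushed keeps $\hat r(v)>\theta/2$ forever. The pushed nodes therefore have volume at most $2\|\phi\|_1/\theta$. Their adjacency lists and their neighbors' degrees need to be read only once. ∎

## Appendix B: Proofs of the Upper Bounds

**Proof of Lemma 4.1.** Apply Cauchy's formula on $\Gamma=(1+\rho)\partial\Omega_{\sigma'}$. By Lemma 2.2 and convexity, $\delta(z)=\Omega(|1-z^2|+\rho)$ on $\Gamma$. A convex curve has length $O(r)$ inside any disc of radius $r$. Using dyadic annuli around $\pm1$, cut $\Gamma$ into $O(\log(2/\rho))$ arcs, each of length at most $\varrho=\delta(z_0)/4$ for some point $z_0$ on that arc.

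On each arc, replace $z\mapsto1/(z-x)$ by its interpolant at the $k$ roots of $q(z)=(z-z_0)^k-\varrho^k$. These roots are admissible, and their values of $\delta$ are comparable to $\varrho$. The Lagrange basis polynomials have modulus at most $1$ on the arc, so the resulting coefficients are $O(\varrho)$. The interpolation error is
$$\frac{q(z)}{q(x)(z-x)}=O(4^{-k}/\varrho),$$
because $|x-z_0|\ge4\varrho$. Take $k=\lceil\log_4(1/\tau)\rceil$. ∎

**Proof of Lemma 4.2.** Write $\delta=\delta(z)$. We first show that $|w|\ge1+\delta$ for large $C$.

If $\delta$ is below a small constant, admissibility puts $z$ within $O(\delta)$ of $1$ or $-1$, say of $1$. Limits of outer normals are outer normals, so Lemma 2.2(1) gives $\mathrm{Re}\,\nu\ge\sigma/2$. Hence $\mathrm{Re}\,w\ge1-O(\delta)+C\delta\sigma/2\ge1+\delta$. If $\delta$ is above that constant, use $|w|\ge C\delta-3$.

By convexity, $\delta(w)=(C+1)\delta$. Lemma 2.3 then gives
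$$\|(w-z)(w-P)^{-1}\|_{p\to p}\le C/(C+1).$$

Let $\phi_k$ be the source in round $k$, starting from $\phi_0=b_s$. Then
$$\phi_k=(z-P)y+(\phi_k-\phi^+)+r'+\phi_{k+1},\qquad \phi_{k+1}=(w-z)(w-P)^{-1}(\phi^+-r').$$
Thresholding and Lemma 2.4 give
$$\|\phi^+\|_1\le\theta^{1-p}\|\phi_k\|_p^p,\qquad \|r'\|_p^p\le(\kappa\theta)^{p-1}\|\phi^+\|_1\le\kappa^{p-1}\|\phi_k\|_p^p.$$
Choose $\kappa<1$ so that $\beta=\frac C{C+1}(1+\kappa^{1-1/p})<1$. Then $\|\phi_k\|_p\le\beta^k$.

Since $\|\cdot\|_\infty\le\|\cdot\|_p$, the loop stops after $O(\log N)$ rounds. Round $k$ makes $O(N\beta^{kp})$ queries and $O(N\beta^{kp}/\delta)$ operations. Summing the displayed identity over $k$ gives $b_s=(z-P)x+r$.

The $k$-th increment of $r$ has sup norm at most $2\theta$ and $\ell^p$ norm at most $2\beta^k$. Its squared $\ell^2$ norm is therefore $O(\theta^{2-p}\beta^{kp})$, and $\theta^{2-p}=N^{-\sigma}$.

For the $\ell^1$ norm, note that $\|r'\|_1\le\|\phi_k\|_1$ and $\|\phi_0\|_1=1\le\theta N$. For $k\ge1$, the support of $\phi_k$ has volume $O(N)$, so Hölder's inequality gives $\|\phi_k\|_1=O(\theta N\beta^k)$. Summing over $k$ proves all three bounds. ∎

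The next lemma is the sampling step. Although both factors may have large coefficients, its error is only linear in $W$.

**Lemma B.1.** *Let $r_s,r_t$ come from Algorithm 1. Let $F,G$ be polynomials of degree at most $T$ that are $O(1)$ on $[-1,1]$. Suppose the absolute values of the coefficients of $F$ and $G$ together sum to at most $W$, where $W\ge1$. Then $\tilde O(MT)$ queries estimate $\langle F(P)r_s,G(P)r_t\rangle$ with root-mean-square error $\tilde O(N^{-\sigma}W/\sqrt M)$.*

*Proof.* Let $\psi=|r_s|+|r_t|$ and $\theta'=\|\psi\|_\infty$. Choose a distribution on $\{0,\dots,T\}$ with $\pi_j\ge(|F_j|+|G_j|)/W$.

A *trial* from $v$ draws $j\sim\pi$, walks $j$ steps to a node $v'$, and declares a hit with probability $\psi(v')/\theta'$. On a hit it outputs
$$\frac{(F_jr_s(v'),\ G_jr_t(v'))}{W\pi_j\psi(v')}.$$
Both coordinates have modulus at most $1$. Let $h(v)$ be the hit probability, and let $\mu(v)\in\mathbb C^2$ be the mean output given a hit. Then
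$$W\theta'h(v)\mu(v)=\big((F(P)r_s)(v),\ (G(P)r_t)(v)\big).$$

By reversibility, we can sample $v$ with probability proportional to $d(v)h(v)$. To do so, draw a node proportionally to $d\psi$ and walk $j\sim\pi$ steps. Put $y=\sqrt{h(v)}\,\mu(v)$ and $\Theta=\theta'\|\psi\|_1=\tilde O(N^{-\sigma})$. Then
$$\langle F(P)r_s,G(P)r_t\rangle=W^2\Theta\,\mathbb E[y_1y_2],\qquad W^2\Theta\,\mathbb E|y|^2=O(N^{-\sigma}).\tag{2}$$

Run $n$ trials from $v$, and let $k$ be the number of hits. Let $\hat y$ be the sum of the outputs divided by $\sqrt{nk}$, or $0$ if $k=0$. Put $\Lambda=C\log(2MW)$ and $e_n=C'\sqrt{\Lambda/n}$.

Bernstein's inequality gives $|\sqrt{k/n}-\sqrt h|=O(\sqrt{\Lambda/n})$. Hoeffding's inequality, conditional on $k$, puts the sum of the outputs within $O(\sqrt{k\Lambda})$ of $k\mu$. So $|\hat y-y|\le e_n$ except with probability $O(e^{-\Lambda})$.

Let $\tilde y=\hat y$ if $|\hat y|>2e_n$, and $\tilde y=0$ otherwise. Set $Z_n=\tilde y_1\tilde y_2$. On the good event, $|\tilde y-y|\le3e_n$ and $|\tilde y|\le2|y|$. Therefore
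$$\mathbb E|Z_n-y_1y_2|^2=O\big(\Lambda\,\mathbb E|y|^2/n+e^{-\Lambda}\big).\tag{3}$$

We may assume $M$ is a power of two. Set $Z_{1/2}=0$. For $n=1,2,4,\dots,M$, average $M/n$ independent copies of $Z_n-Z_{n/2}$, computing both terms at the same $v$. Add these averages.

By (3), the squared bias and the variance of each level are $O(\Lambda\,\mathbb E|y|^2/M+e^{-\Lambda})$. For $n=1$ this also uses $|y|^2\le2$. Multiplying the estimate by $W^2\Theta$ and using (2) gives the stated error. Each level uses $O(M)$ walks. ∎

**Proof of Lemma 4.3.** (1) This follows from $\|(z-P)^{-1}\|_{2\to2}\le1/\delta$.

(2) If $|z|\ge1+\delta/16$, the Taylor coefficients of $1/(z-x)$ have absolute sum $O(1/\delta)$, and the series can be truncated at degree $\tilde O(1/\delta)$. Multiply it by $\delta$ and apply Lemma B.1 with $G=1$ and $W=O(1)$.

Otherwise, put $\varrho=1/(1+\delta/4)$, $R=1+\delta/8$, $B=e^{\pi/4}$ and $\omega_0=\frac2\pi\arcsin\sigma$. The point $\varrho z$ lies in the unit disc and outside $\Omega_\sigma$. Define
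$$g(x)=\exp(\pm i\,\mathrm{artanh}(\varrho x)).$$
By Lemma 2.2(3), one choice of sign gives $|g(z)|\ge B^{\omega_0}$. Also $|g|=1$ on $[-1,1]$, and $|g|\le B$ on $|x|\le R$.

Write $\|F\|_R=\sum_j|F_j|R^j$. Hardy's inequality states that $\sum_{j\ge1}|F_j|\le\pi\|F'\|_{H^1}$. Applying it to $g(Rx)^k$ gives $\|g^k\|_R=O((k+1)B^k\log(6/\delta))$.

Let $h(x)=(1-g(x)^2/g(z)^2)/(z-x)$. Dividing a series that vanishes at $z$ by $z-x$ increases $\|\cdot\|_R$ by at most a factor $1/(R-|z|)$. Thus $\|h\|_R=\tilde O(1/\delta)$. Also $|h|\le2/\delta$ on $[-1,1]$.

Let $K$ be the least integer with $B^{2K}\ge M$. Then
$$\frac1{z-x}=\sum_{k<K}g(z)^{-2k}\,(g^kh)(x)\,g^k(x)+\frac{(g(x)/g(z))^{2K}}{z-x}.$$
The remainder is at most $M^{-\omega_0}/\delta$ on $[-1,1]$.

For term $k$, truncate $F=\delta g^kh$ and $G=g^k$ at degree $\tilde O(1/\delta)$. The weight $R^j$ makes the truncation error negligible. Apply Lemma B.1 with $W=\tilde O(B^k)$. The resulting error is $\tilde O(N^{-\sigma}/\delta)$ times
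$$B^{k(1-2\omega_0)}M^{-1/2}\le M^{-\omega}.$$
Summing over the $O(\log M)$ terms proves (2).

(3) We use the following standard fact [17, 18]. Let $r,r'$ be known vectors, let $T_j$ be the Chebyshev polynomials, and let $F=\sum_{j\le T}a_jT_j$ with $T\ge1$. Then $O(MT)$ quantum queries estimate $\langle r,F(P)r'\rangle$ within $M^{-1}\|r\|_2\|r'\|_2\sum|a_j|$.

To see that it applies in our model, let $U|v\rangle=d(v)^{-1/2}\sum_i|v,i\rangle$, and let $S$ exchange the two ports of every edge. Both cost $O(1)$ queries, and
$$U^\dagger\big((2UU^\dagger-I)S\big)^jU=T_j(D^{-1/2}AD^{-1/2}).$$
A linear combination of these unitaries, followed by amplitude estimation, gives the fact.

Now write $z=\cosh(v+i\varphi)$ with $v>0$. The Chebyshev coefficients of $1/(z-x)$ satisfy $|a_j|\le2e^{-vj}/|z^2-1|^{1/2}$. Admissibility gives $|z^2-1|=\Theta(\delta)$. Moreover
$$\delta\le|z-\cos\varphi|\le\cosh v-1+|z^2-1|^{1/2}\sinh v,$$
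so $v=\Omega(\sqrt\delta)$. Hence $\sum|a_j|=O(1/\delta)$, and degree $\tilde O(1/\sqrt\delta)$ suffices. ∎

**Proof of Theorem 4.4.** Apply Lemma 4.1 with $\tau=N^{-3}$. At each pole, use (1) and Lemmas 4.2 and 4.3. Take $M=\rho N$ in the randomized case and $M=\sqrt\rho N$ in the quantum case. If $M<2$, or in the deterministic case, drop the last term of (1). The factor $c_k=O(\delta(z_k))$ cancels the $1/\delta$ in each error. ∎

**Upper bounds in Theorem 1.1.** Take $0<\sigma<\sigma'<\sigma(f)$. Analyticity at $\pm1$ makes $f$ holomorphic near $\overline{\Omega_{\sigma'}}$. After scaling $f$, Theorem 4.4 applies with constant $\rho$. Let $\sigma\to\sigma(f)$.

If $\sigma(f)=0$, only the quantum bound needs proof. The Chebyshev coefficients of a smooth $f$ decay faster than any power. The fact used in Lemma 4.3(3), applied to $b_s$ and $b_t$, then gives $\epsilon^{-1-o(1)}$ queries. ∎

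## Appendix C: Proof of Theorem 4.5

### C.1 Tools

**Multigraphs.** We build multigraphs in which $A_{vv'}$ counts the ports of $v$ that lead to $v'$. Let $H>\max A_{vv'}$ be a power of two. Replace each $v$ by nodes $(v,h)$ for $0\le h<H$, and join $(v,h)$ to $(v',h\oplus j)$ for $1\le j\le A_{vv'}$.

The result is a simple graph with the same degrees. Its walk acts on functions independent of $h$ as the original walk does. Hence each entry of $K_f$ on the multigraph is a sum of $H$ entries on the simple graph. A query to the simple graph is answered by identifying the edges parallel to the queried one.

**Adversary bound.** We use the following theorem of Ambainis [19]. Suppose each no-input differs in a single bit from at least $m$ yes-inputs, and each yes-input differs in a single bit from at least $m'$ no-inputs. Then $\Omega(\sqrt{mm'})$ quantum queries are necessary.

**Lemma C.1.** *Let $k,j\ge1$ and $k+j\le(1-c)B$ for a constant $c>0$. Distinguishing $B$-bit strings of weight $k$ from those of weight $k+j$ requires:*

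- *$\Omega(B)$ deterministic queries;*
- *$\Omega(B)$ randomized queries, if $j\le\sqrt k$;*
- *$\Omega(\sqrt{kB})$ quantum queries, if $j=1$.*

*Proof.* Against a deterministic algorithm, answer $0$ to every query. The quantum claim is the adversary bound.

For the randomized claim, use uniform strings of each weight and allow $c'B$ queries, with $c'$ small. With probability $1-O(c')$, fewer than $k/2$ ones are seen. Until that many are seen, each answer contributes $O(j^2/(kB))=O(1/B)$ to the Kullback–Leibler divergence. Pinsker's inequality finishes the proof. ∎

**Gadgets.** A gadget is a pair of degree-two nodes attached to hubs $h^+$ and $h^-$.

- In a *live* gadget, one node is joined twice to $h^+$ and the other twice to $h^-$.
- In a *dead* gadget, each node is joined to both hubs.

One bit determines a gadget, and each graph query reads at most one bit.

Suppose there are $k$ live gadgets and both hubs have degree $W$. Let $\chi_1$ be the normalization of $\mathbf 1_{h^+}-\mathbf 1_{h^-}$. Let $\chi_0$ be the normalized function that is $\pm1$ on the live nodes attached to $h^\pm$. Then $P\chi_1$ vanishes on dead gadgets, and
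$$P\chi_0=\sqrt{2k/W}\,\chi_1.\tag{4}$$

### C.2 From Insensitivity to Analyticity

Let $J_0$ be the tridiagonal matrix indexed by $0,1,2,\dots$ with zero diagonal and unit off-diagonal. Write $\|Y\|_*=\sum_{j,k}(j+1)(k+1)|Y_{jk}|$.

**Lemma C.2.** *Let $F$ be continuous, and let $\lambda>0$. Suppose that for every large $n$ there are real symmetric tridiagonal matrices $J,J'$ such that:*

- *$\|J-J_0\|_*\le n^{-8}$ and $\|J'-J_0\|_*\le n^{-8}$;*
- *$J'-J=\kappa(e_0e_1^\top+e_1e_0^\top)$ for some $\kappa\ne0$;*
- *$|F(J')_{nk}-F(J)_{nk}|\le|\kappa|e^{-2\lambda n}$ for $k=n,n+1$.*

*Then $F$ extends holomorphically from $[-2,2]$ to $\{2\cosh w:|\mathrm{Re}\,w|<\lambda\}$.*

*Proof.* For $z=\zeta+1/\zeta$ with $|\zeta|<1$, the resolvent of $J_0$ is
$$G_0(j,k)=\sum_{l=0}^{\min(j,k)}\zeta^{|j-k|+1+2l}.$$
In particular $|G_0(j,k)|\le(j+1)(k+1)$. The perturbation series for the resolvent $G$ of $J$ therefore converges throughout $\mathbb C\setminus[-2,2]$, and
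$$|G(j,k)-G_0(j,k)|\le2n^{-8}(j+1)(k+1).$$
The same holds for the resolvent $G'$ of $J'$. So both spectra lie in $[-2,2]$.

Put $i=n+k$. The resolvent identity gives, uniformly off $[-2,2]$,
$$\frac{G'(n,k)-G(n,k)}\kappa=G'(n,0)G(1,k)+G'(n,1)G(0,k)=2(\zeta^{i+1}+\zeta^{i+3})+O(n^{-6}).$$

Let $U_i$ be the orthonormal polynomials of the semicircle measure $\mu_0$ on $[-2,2]$, and let $c_i=\int FU_i\,d\mu_0$. The function $\zeta^{i+1}$ is the Stieltjes transform of $U_i\mu_0$. The error term above is thus the Stieltjes transform of a signed measure on $[-2,2]$. By Stieltjes inversion, this measure has total variation $O(n^{-6})$.

By tridiagonality, the error term is $O(|z|^{-i-1})$ at infinity. So the measure annihilates polynomials of degree below $i$.

Let $\mathcal E_i$ be the best uniform error in approximating $F$ on $[-2,2]$ by such polynomials. Integrating $F$ gives, for all large $i$,
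$$|c_i+c_{i+2}|=O(e^{-\lambda i}+i^{-6}\mathcal E_i).$$
Since $c_i\to0$ and $\mathcal E_i$ is nonincreasing, telescoping gives $|c_i|=O(e^{-\lambda i}+i^{-5}\mathcal E_i)$.

As $|U_i|\le i+1$ on $[-2,2]$, the series $\sum c_iU_i$ converges uniformly to $F$. Consequently
$$\mathcal E_i\le\sum_{j\ge i}(j+1)|c_j|=O(ie^{-\lambda i}+i^{-3}\mathcal E_i).$$
For large $i$ the last term can be absorbed on the left, so $c_i=O(ie^{-\lambda i})$. Finally, $U_i(2\cosh w)=\sinh((i+1)w)/\sinh w$, so the series converges locally uniformly in the stated ellipse. ∎

### C.3 Layered Graphs

Fix $u>0$. Constants below may depend on $u$. For large $n$, put
$$a=\frac1{2\cosh u},\qquad X=e^{2un},\qquad \phi_j=\cosh(u(j-n)).$$
Define the ideal edge counts and volumes
$$m_j^*=n^{100}\phi_j\phi_{j+1},\qquad W_0^*=m_0^*,\qquad W_j^*=m_{j-1}^*+m_j^*=n^{100}\phi_j^2/a\quad(j\ge1).$$
For $j\ge1$, these satisfy $m_j^*/\sqrt{W_j^*W_{j+1}^*}=a$.

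We now round. Let $\xi_j=\max(n+1,j)^{12}$ and $\Delta_j=\xi_j^2$.

- Round $W_j^*/\Delta_j$ up to a number $n_j=k2^e$, with integers $k\in[\xi_j,2\xi_j]$ and $e\ge1$. Then $\mathrm{lcm}(n_j,n_{j+1})=O(\xi_jn_j)$.
- Round $m_j^*$ down to a multiple $m_j$ of this least common multiple.

Both roundings have relative error $O(1/\xi_j)$.

Layer $j$ has $n_j$ nodes and is joined biregularly to layer $j+1$ by $m_j$ edges. A regular graph of degree $O(\xi_j)$ inside the layer raises every degree to exactly $\Delta_j$. All these pieces can be chosen simple, because $n_j$ is even and much larger than $\Delta_j$. Layer $j$ has volume $W_j=n_j\Delta_j$.

Take two copies of this graph. Let $\chi_j$ be the normalized function that is $+1$ on one copy of layer $j$ and $-1$ on the other. On the span of the $\chi_j$, the operator $P$ acts as a tridiagonal matrix $aJ$. Apart from the pair of entries at $(0,1)$, each entry of $J$ in row $j$ is within $O(1/\xi_j)$ of that of $J_0$. These errors contribute $O(n^{-9})$ to $\|J-J_0\|_*$. We set the remaining entry in one of two ways.

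**Counting family.** Replace each copy of layer 1 by a single hub. Keep its edges to layer 2 and discard its internal edges. Replace layer 0 by $B=\lfloor m_0^*/2\rfloor$ gadgets, so that $X\le B\le X\,\mathrm{poly}(n)$. The hubs have degree $W=2B+m_1=W_1^*(1+O(n^{-12}))$.

Compare $k=\lceil a^2W/2\rceil$ live gadgets with $k+j$ live gadgets, where $1\le j\le n^{-10}B$. Here $k/B\to ae^{-u}\in(0,1/2)$. By (4), the two matrices satisfy the first two conditions of Lemma C.2, with $|\kappa|=\Theta(j/B)$.

**Hidden family.** Keep all layers. In each copy, let $m_\times$ of the $m_0$ edges from layer 0 cross biregularly to layer 1 of the other copy. Then
$$aJ_{01}=(m_0-2m_\times)/\sqrt{W_0W_1}.$$
We have $m_0/\sqrt{W_0W_1}\to\sqrt{ae^u}>a$. So two consecutive multiples $m_\times$ of $\mathrm{lcm}(n_0,n_1)$ both give $J_{01}=1+O(n^{-12})$. For these choices $|\kappa|\ge1/\mathrm{poly}(n)$, and the straight and crossing edges each number $\Theta(W_0)$.

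We randomize this family as follows. A *cell* is one copy of one layer. A port's *class* records its own cell and the cell it leads to.

- At every node in a layer below $n$, arrange the classes of its ports uniformly at random.
- For all edges with an endpoint below layer $n$, pair the ports of matching classes uniformly at random.
- Label the nodes below layer $n$ uniformly at random.

The matrix $J$ does not depend on these choices.

To make either family finite, stop at a very distant layer and pad its degrees internally. As that layer recedes, the entries of $f(aJ)$ for the finite graphs converge to those for the infinite one. This holds for polynomials, and hence for continuous $f$, since all the operators have norm at most $1$. Our bounds will not depend on the stopping layer.

**Lemma C.3.** *Suppose an algorithm is given all layers from $n$ onward and makes $q\le\sqrt X$ port queries. It distinguishes the two distributions of the hidden family with advantage at most $q^2\mathrm{poly}(n)/X$.*

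*Proof.* All nodes below layer $n$ have the same degree $\Delta=\Delta_0$. Assume no known edge is queried again.

Classify the seen nodes as *open* or *blind*. The given nodes are open. A new node is blind if it lies in layer 0 or was reached from a blind node. Otherwise it is open. For an open node, reveal its cell and its port classes, except for which of its ports into layer 0 cross.

Consider the following ideal process.

- A query from a blind node, or a query into layer 0, always creates a fresh blind node in the cell prescribed by the port. The entry port of the new node is uniform, and the classes of its other ports are arranged uniformly.
- Any other query is answered by the pairing model, treating all non-open nodes as unseen.

The view in this process has the same law for both distributions. It is also independent of the hidden classes.

Let $B_j$ be the total number of blind nodes in layer $j$ in the ideal process. Along a path of blind nodes, the classes of the directed edges form the projection of a non-backtracking walk. That walk preserves counting measure on directed edges. The first class on the path has $\Omega(W_0)$ edges. Hence, at any depth, the probability of being in layer $j$ is $O(W_j/W_0)$. The choice of path is independent of the hidden classes, so
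$$\mathbb EB_j=O(qW_j/W_0).\tag{5}$$

Call a layer $j\le n$ *small* if $j=n$ or $n_j\le4q$. By (5), a blind node enters a small layer with probability at most $q^2\mathrm{poly}(n)/W_0$. Declare failure if this happens. Until then, open queries into small layers have the same law in the real and ideal processes.

In any other layer $j<n$, each class has at least $n_j/2$ free ports. We couple the two processes query by query.

- A query from an open node into layer $j$ can disagree only by meeting a blind node. This has probability $O(\Delta B_j/n_j)$.
- A query from a blind node into layer $j$ can disagree only by meeting a seen node. This has probability $O(\Delta q/n_j)$, and there are at most $B_j$ such queries.

Using (5) and $W_j=n_j\Delta$, the total probability of disagreement is
$$O\Big(\sum_{j<n}q\Delta\,\mathbb EB_j/n_j\Big)=O(nq^2\Delta^2/W_0).$$
Since $W_0\ge X$, the lemma follows. ∎

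### C.4 Completing the Proof

**The case $\sigma(f)<1$.** Suppose $O(\epsilon^{-\alpha})$ queries suffice, and fix $\alpha'>\alpha$. Put $F(y)=f(ay)$.

Layers $n$ and $n+1$ have $\mathrm{poly}(n)$ nodes, each of degree $\mathrm{poly}(n)$. All edge multiplicities are $\mathrm{poly}(n)$. Thus, for $k=n,n+1$, the number $F(J)_{nk}=\langle\chi_n,f(P)\chi_k\rangle$ is a combination of $\mathrm{poly}(n)$ entries of $K_f$ on a simple graph, with coefficients of size $\mathrm{poly}(n)$. It can be estimated within $\epsilon\,\mathrm{poly}(n)$ using $\epsilon^{-\alpha}\mathrm{poly}(n)$ bit queries or port queries.

In the counting family, take $\epsilon=X^{-1/\alpha'}$, so that the number of queries is $o(B)$. Choose $j$ according to the model:

| Model | $j$ | $\beta$ |
|---|---|---|
| Deterministic | $\lfloor n^{-10}B\rfloor$ | $0$ |
| Randomized | $\lfloor\sqrt k\rfloor$ | $1/2$ |
| Quantum | $1$ | $1$ |

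In this table $k$ is the number of live gadgets, and in each case $|\kappa|\ge X^{-\beta}/\mathrm{poly}(n)$. By Lemma C.1, the algorithm cannot distinguish the two weights. So the two values of each of these entries of $F(J)$ differ by at most $X^{-1/\alpha'}\mathrm{poly}(n)$.

Lemma C.2 therefore applies with $\lambda=\sigma u$, for every $\sigma\in(0,1]$ with $\sigma<1/\alpha'-\beta$. It extends $f$ to $E_{\sigma,u}$.

This holds for every $u$. Two such ellipses intersect in a convex set, which contains a real interval on which both extensions equal $f$. The extensions thus glue to one on $\Omega_\sigma$. Since $\sigma(f)<1$, we conclude that $1/\alpha-\beta\le\sigma(f)$.

For randomized algorithms, repeat the argument in the hidden family with $\epsilon=X^{-1/(2\alpha')}$. Lemma C.3 applies, and $|\kappa|\ge1/\mathrm{poly}(n)$. This gives $1/(2\alpha)\le\sigma(f)$.

**The case $\sigma(f)=1$.** Use only two hubs and $B$ gadgets, of which a fraction $y$ is live. Fix one gadget to be live, and let $v$ be its node attached to $h^+$. Write $f_e$ and $f_o$ for the even and odd parts of $f$. By (4),
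$$B\big(K_f(h^+,h^+)-2K_f(h^+,h^-)+K_f(h^-,h^-)\big)=f_e(\sqrt y),$$
$$B\big(K_f(v,h^+)-K_f(v,h^-)\big)=\frac{f_o(\sqrt y)}{2\sqrt y}.$$
As $f$ is not affine, one of the right-hand sides differs at two points $0<y_1<y_2<1$.

Subdivide $[y_1,y_2]$ into steps of length $j/B$. Some step changes that right-hand side by $\Omega(j/B)$. So error $\epsilon=cj/B^2$, for a small constant $c$, distinguishes the weights at its ends. Apply Lemma C.1 with $j=\lfloor(y_2-y_1)B\rfloor$, with $j=\Theta(\sqrt B)$, and with $j=1$. The resulting bounds are $\Omega(\epsilon^{-1})$, $\Omega(\epsilon^{-2/3})$ and $\Omega(\epsilon^{-1/2})$, respectively. ∎

## Appendix D: Proof of Theorem 1.2

**Upper bounds.** The function $L^{-1}\sum_{\ell\le L}x^\ell$ is $O(1)$ on $|x|\le1+1/L$. Apply Theorem 4.4 with $\rho=1/L$, with $\sigma$ close to $1$, and with target error $\Theta(\epsilon/L)$. Up to logarithms, the three conditions on $N$ are
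$$N^\sigma\ge L/\epsilon,\qquad N^{\sigma+1/2}\ge L^{3/2}/\epsilon,\qquad N^{\sigma+1}\ge L^{3/2}/\epsilon.$$
These give the stated bounds. For $R(s,t)$, use $\frac12\sum_{\ell\le L}((1+x)/2)^\ell$ in place of $1/(1-x)$, with $L=O(\gamma^{-1}\log(1/(\gamma\epsilon)))$.

**Classical lower bounds.** Use two hubs and $B=4Lk$ gadgets, of which a fraction $y$ is dead. By (4),
$$R_L(h^+,h^-)=\frac1B\sum_{0\le i\le L/2}(1-y)^i.$$
On the associated simple graph, this value is a fixed combination of $O(1)$ truncated resistances. Indeed, for real coefficients with $\sum c_v=0$,
$$\sum_{v,v'}c_vc_{v'}K_f(v,v')=-\tfrac12\sum_{v,v'}c_vc_{v'}R_L(v,v').$$

Raising the number of dead gadgets from $k$ to $k+j$, where $j\le k$, changes the value by $\Theta(L^2j/B^2)=\Theta(j/k^2)$. Lemma C.1 now gives:

- $\Omega(L/\epsilon)$ deterministic queries, with $j=k$;
- $\Omega(L/\epsilon^{2/3})$ randomized queries, with $j=\lfloor\sqrt k\rfloor$;
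- $\Omega(\sqrt{L/\epsilon})$ quantum queries, with $j=1$.

**Quantum lower bound.** Let $B\ge4$ and $\ell\ge4$ be even. Take $B$ blocks of $\ell$ bits each. For each block, run two paths of length $\ell$, one from $h^+$ and one from $h^-$. The paths exchange sides at each step whose bit is $1$, and each ends at the hub on its final side. The graph is simple, and each query reads at most one bit.

An even block forms a cycle at each hub. An odd block forms two paths between the hubs. With $k$ odd blocks, therefore,
$$R(h^+,h^-)=\ell/(2k).$$
The values for $k=B/2$ and $k=B/2+1$ differ by $\Theta(\ell/B^2)$. Each input of either kind has $\Omega(B\ell)$ single-bit neighbors of the other kind. By the adversary bound, distinguishing them takes $\Omega(B\ell)$ queries. Choosing $B=\Theta(\sqrt{\ell/\epsilon})$ gives $\Omega(\ell^{3/2}/\sqrt\epsilon)$.

These graphs have spectral gap $\Omega(\ell^{-2})$. To see this, let $\mathcal D$ be the sum over edges of the squared differences of a real vector $\phi$. The connecting paths give $(\phi(h^+)-\phi(h^-))^2=O(\ell\mathcal D/B)$. Cauchy–Schwarz along every path then gives $\|\phi-\phi(h^+)\|_2^2=O(\ell^2\mathcal D)$. Taking $\ell=\Theta(\gamma^{-1/2})$ proves the lower bound for $R(s,t)$.

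Finally, the graph is bipartite with both hubs on the same side. So $b_{h^+}-b_{h^-}$ is orthogonal to the eigenvectors for $\pm1$, and
$$|R-R_L|=O\big(\ell^2e^{-\Omega(L/\ell^2)}\big).$$
For $\ell=\Theta(\sqrt{L/\log(L/\epsilon)})$ with a small constant, this is below $\epsilon$. The lower bound for $R_L$ follows. If this choice gives $\ell<4$, then $L=O(\log(L/\epsilon))$, and the bound $\Omega(\sqrt{L/\epsilon})$ above already suffices. ∎
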